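\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The shortest recoverable period of transmission in a stochastic SIR model driven by small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how short a period of transmission can be recovered from $n$ equally spaced observations of two stochastic SIR models with L\'evy noise of size $\eps$. For population numbers, the frequency can be estimated consistently if and only if the period is of larger order than $(\eps/n^2)^{1/3}$. For population proportions, where the noise is degenerate, the threshold is the smaller of this quantity and $n^{-7/6}$ when the jumps have finite activity. Under a mild infinite activity condition, $n^{-7/6}$ is replaced by $n^{-3/2+o(1)}$. The results concern periods that are short compared with the sampling step and not in resonance with it.
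\end{abstract}

\section{Introduction}

Epidemics are recorded on a fixed schedule, while contacts follow cycles of their own, which may be shorter than the time between two records. Easlick and Sun \cite{ES} treat the length of such a cycle as an unknown parameter of the SIR model of Kermack and McKendrick \cite{KM}. Their transmission function is
$$
\beta(t,\theta)=\alpha_0+\alpha_1\cos(2\pi t/\vt)+\alpha_2\sin(2\pi t/\vt),\qquad \theta=(\vt,\alpha_0,\alpha_1,\alpha_2).
$$
Put $\rho=\sigma XYZ$. Their model for population numbers is
\begin{equation}\tag{N}
d\begin{bmatrix}X\\Y\\Z\end{bmatrix}
=\begin{bmatrix}\Lambda-\mu X-\beta XY\\ \beta XY-(\mu+\gamma)Y\\ \gamma Y-\mu Z\end{bmatrix}dt
+\eps\rho_{t-}\begin{bmatrix}dL^{(1)}\\dL^{(2)}\\dL^{(3)}\end{bmatrix},
\end{equation}
and their model for population proportions, in which $X+Y+Z=1$, is
\begin{equation}\tag{P}
d\begin{bmatrix}X\\Y\\Z\end{bmatrix}
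=\begin{bmatrix}-\beta XY\\ \beta XY-\gamma Y\\ \gamma Y\end{bmatrix}dt
+\eps\rho_{t-}\begin{bmatrix}-1\\2\\-1\end{bmatrix}dL .
\end{equation}
Here $L$ is a L\'evy process, and the state is observed at the times $t_k=k/n$, $0\le k\le n$.

The simulations in \cite{ES} draw $\vt$ from all of $(0,1)$, and the algorithm there searches the whole interval. The theorems of \cite{ES}, however, need bounds on derivatives of the drift which keep $\vt$ away from zero. Their contrast function uses only the values $\beta(t_k,\theta)$, so it does not change when $n$ is added to the frequency $1/\vt$. The epidemic itself also responds to $\beta$ between observations. We therefore ask: \emph{how short can the period be before no estimator can recover it?}

There are two natural goals. One may ask that $\hat\vt/\vt\to1$, or that $1/\hat\vt-1/\vt\to0$, which means counting the cycles correctly. For non-resonant periods $\vt\ll1/n$, we find that each goal is attainable exactly when $\vt$ is of larger order than the following threshold.
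\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $\hat\vt/\vt\to1$ & $1/\hat\vt-1/\vt\to0$\\ \hline
(N), any jumps & $(\eps/n)^{1/2}$ & $(\eps/n^2)^{1/3}$\\
(P), finite activity & $(\eps/n)^{1/2}\wedge n^{-5/4}$ & $(\eps/n^2)^{1/3}\wedge n^{-7/6}$\\
(P), infinite activity as in (\ref{act}) & $(\eps/n)^{1/2}\wedge n^{-3/2+o(1)}$ & $(\eps/n^2)^{1/3}\wedge n^{-3/2+o(1)}$\\ \hline
\end{tabular}
\end{center}
In the regime $n\eps\to\infty$ of \cite{ES}, the two models thus behave differently. In (N), periods $\vt\ll1/n$ are lost. In (P), one can count almost $n^{1/6}$ cycles between consecutive observations, and almost $n^{1/2}$ if the noise has enough small jumps.

Least-squares estimation under small L\'evy noise was developed in \cite{LSS} and \cite{LMS}. Guy et al.\ \cite{GLV} used the underlying differential equation to remove balance conditions between $\eps$ and $n$ for small diffusions. For degenerate diffusions, see e.g.\ \cite{GY} and \cite{IB}. In these works the drift does not vary with $n$. An unknown period is estimated in \cite{IH}, \cite{HK}, \cite{Hol} and \cite{Ser}, from continuous observation, where aliasing does not occur. Zeng et al.\ \cite{Zeng} give a sampling theorem for noiseless autonomous nonlinear systems. It is known that aliasing can be reduced by observing filtered copies of a signal \cite{Pap}, by using covariances \cite{HS}, or by sampling at random times \cite{SS}. All three effects turn out to be present in equally spaced SIR data, one in each row of the table. We know of no earlier work giving these thresholds or the corresponding lower bounds.

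Section 2 contains the assumptions, the estimator and the main theorems. Sections 3 and 4 derive the thresholds for population numbers and population proportions. The theorems are proved in Section 5, and Section 6 lists what remains open.

\section{Estimators for short periods under small L\'evy noise}
\subsection{Setting and assumptions}

Write $h=1/n$ and $\Delta_kF=F(t_k)-F(t_{k-1})$. In (N) let $S=(X,Y,Z)$. In (P) let $S=(Z,W)$ with $W=Z-X$, and replace $L$ by $-L$. Both models take the form
\begin{equation}\label{sde}
dS_t=b(t,S_t,\theta)dt+\eps\rho(S_{t-})VdL_t,\qquad b=f+\beta g .
\end{equation}
A state is denoted by $\bx$, its compartments by $x,y,z$, and components of vectors by superscripts. Put $q=Df\,g-Dg\,f$ and $\kappa=2x-y$. We record some identities and define a weight matrix $\Gamma$:
\begin{equation}\label{alg}
\begin{array}{lllll}
\text{(N):}&V=I_3,&\Gamma=I_3,&g=xy(-1,1,0)^\top,&q^z=\gamma xy;\\
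\text{(P):}&V=(1,0)^\top,&\Gamma=\operatorname{diag}(1,n),&g=xy(0,1)^\top,&q=\gamma xy(1,2)^\top.
\end{array}
\end{equation}
In (P) we have $x=z-w$, $y=1-2z+w$, $f=\gamma y(1,1)^\top$ and $\partial_zb^w=-(2\gamma+\kappa\beta)$. Let $\bar S$ solve $d\bar S=(f+\alpha_0g)(\bar S)dt$ with $\bar S_0=S_0$. We make the following assumptions throughout.

\medskip
\noindent{\bf (H1)} The Gaussian part $B$ of $L$ is a standard Brownian motion. The drift and the L\'evy measure $\Pi$ of $L$ are fixed but arbitrary. The constants $\Lambda,\mu,\gamma,\sigma,X_0,Y_0,Z_0$ and $\eps=\eps_n$ are positive and known, and $\eps_n\to0$.

\noindent{\bf (H2)} $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ lies in a compact set $\mathcal A\subset\{0<(\alpha_1^2+\alpha_2^2)^{1/2}\le\alpha_0\}$ with non-empty interior.

\noindent{\bf (H3)} $\vt\in(0,1]$ and $|\sin(2\pi h/\vt)|\ge\delta$, where $\delta\in(0,1)$ is fixed.

\noindent{\bf (H4)} In (P), $\kappa(\bar S_t)>0$ for all $t\in[0,1]$ and $\alpha\in\mathcal A$.
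\medskip

Let $\Theta_n$ be the set of $\theta$ satisfying (H2) and (H3). Condition (H3) is our meaning of non-resonance. It removes a fraction $O(\delta)$ of all frequencies and allows arbitrarily short periods. Condition (H4) holds if $Y_0e^{\alpha_0}<2X_0$, as it does for the values $X_0=0.82$, $Y_0=0.07$, $\alpha_0\le0.8$ of \cite{ES}. We stop the solution if it leaves the state space, an event whose probability tends to zero.

For $\theta\in\Theta_n$, let $\omega=\pm2\pi/\vt$, with the sign for which $\sin(\omega h)\ge\delta$. Let $\lambda\in(0,\pi n)$ be congruent to $\omega$ modulo $2\pi n$. Define
$$
\tau=\frac1\omega,\qquad c=\frac{\alpha_1-i\operatorname{sgn}(\omega)\alpha_2}{i\omega},\qquad \xi(t)=ce^{i\omega t}=u(t)+iv(t).
$$
Then $\beta=\alpha_0+\dot u$, $u=\tau\dot v$ and $|c|\asymp|\tau|\asymp\vt=O(h)$. Primes and tildes carry over from $\theta$ to all these quantities. The effective noise level is
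$$
\eps_*=\begin{cases}\eps\wedge n^{-3/2}&\text{in (P) when $\Pi$ is finite},\\ \eps&\text{otherwise.}\end{cases}
$$

\subsection{The estimator and the main results}

Let $\varphi_k(\bx,\theta)$ be the value at $t_k$ of the solution of $\dot\bx_t=b(t,\bx_t,\theta)$ started from $\bx$ at $t_{k-1}$. Let $x_k,y_k,\rho_k,\kappa_k$ be the values of $x,y,\rho,\kappa$ at $S_{t_{k-1}}$. Put $n_0=\lfloor n/2\rfloor$ and
$$
r_k(\theta)=\frac{\Gamma(S_{t_k}-\varphi_k(S_{t_{k-1}},\theta))}{\eps\sqrt h\,\rho_k},\qquad
m_k(\theta)=-\gamma-\kappa_k\Big(\frac{\alpha_0}2+nu(t_k)-n^2\tau\Delta_kv\Big).
$$

\noindent{\bf Algorithm (fit, correct, round).}
\begin{enumerate}
\item Choose a measurable $\tilde\theta\in\Theta_n$ which minimizes, to within $\eps^2$, the contrast
$\Psi(\theta)=\sum_{k\le n_0}|\Gamma(S_{t_k}-\varphi_k(S_{t_{k-1}},\theta))|^2$. Put $\tilde r_k=r_k(\tilde\theta)$.
\item With $p_k=\gamma x_ky_k\Delta_k\tilde v/(\eps\sqrt h\rho_k)$, put
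$$\hat\tau_1=\tilde\tau+\sum_{k>n_0}p_k\tilde r^z_k\Big/\sum_{k>n_0}p_k^2 .$$
\item If $\eps_*=\eps$, put $\hat\tau=\hat\tau_1$. Otherwise let $\hat r_k=\tilde r_k^z-(\hat\tau_1-\tilde\tau)p_k$, $p_k^*=n^2\kappa_k\Delta_k\tilde v$ and $\mathcal K=\{k>n_0:|\tilde r_k^z|\le n^{1/4}\}$, and put
$$\hat\tau=\tilde\tau+\sum_{k\in\mathcal K}p_k^*\big(\hat r_k\tilde r_k^w-m_k(\tilde\theta)\big)\Big/\sum_{k\in\mathcal K}(p_k^*)^2 .$$
\item Let $\hat\omega$ be a point of $\tilde\lambda+2\pi n\mathbb Z$ nearest to $1/\hat\tau$. Return $\hat\vt=2\pi/|\hat\omega|$.
\end{enumerate}
The choice in Step 1 uses only the observations up to $t_{n_0}$. An estimator is set to $1$ when its formula is undefined. Below, $\theta=\theta_n$ is an arbitrary sequence with $\theta_n\in\Theta_n$, so the conclusions are uniform in the parameter.

\begin{thm}\label{up}
{\rm(i)} If $n\vt^2/\eps_*\to\infty$, then $\hat\vt-\vt=O_P(\eps_*/(n\vt))$. In particular, $\hat\vt/\vt\xrightarrow{P}1$.

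{\rm(ii)} If $n^2\vt^3/\eps_*\to\infty$, then $1/\hat\vt-1/\vt\xrightarrow{P}0$.
\end{thm}

We call $\theta'\in\Theta_n$ a \emph{twin} of $\theta$ if
\begin{equation}\label{twin}
\alpha_0'=\alpha_0,\qquad \omega'-\omega\in2\pi n\mathbb Z,\qquad c'=\big(1+2i\gamma(\tau'-\tau)\big)c .
\end{equation}
Let $P_\theta$ be the law of $(S_{t_k})_{k\le n}$. Total variation is normalized to take values in $[0,1]$.

\begin{thm}\label{low}
Let $\theta'$ be a twin of $\theta$ with $\tau'-\tau=O(\eps_*/(n\vt))$. In {\rm(P)} with infinite $\Pi$, assume also that $\vt=O(n^{-3/2})$. Then $\limsup_n\|P_\theta-P_{\theta'}\|_{TV}<1$.
\end{thm}

The exponent in the extra condition cannot be improved. Consider the assumption
\begin{equation}\label{act}
\Pi(\{|j|>s\})/\log(1/s)\to\infty\quad\text{as }s\downarrow0,
\end{equation}
which holds for stable and tempered stable jumps of any index in $(0,2)$.

\begin{thm}\label{jump}
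In {\rm(P)}, assume (\ref{act}) and fix $a\in(0,1/16)$. If $\vt\ge n^{8a-3/2}$, the estimator $\check\vt$ of Section 4.2 satisfies $1/\check\vt-1/\vt\xrightarrow{P}0$.
\end{thm}

\section{Thresholds in the SIR model for population numbers}

Let $T=T_n$ satisfy $nT\to0$, and put $\Theta_n(T)=\{\theta\in\Theta_n:T\le\vt\le2T\}$. We say that the \emph{period is estimable at scale $T$} if some estimator satisfies $\hat\vt/\vt\to1$ in probability, uniformly on $\Theta_n(T)$. The \emph{frequency is estimable} if the same is true of $1/\hat\vt-1/\vt\to0$. We write $A\gg A'$ for $A/A'\to\infty$.

\begin{cor}\label{corN}
In {\rm(N)}, for every L\'evy measure:
\begin{enumerate}
\item[\rm(i)] the period is estimable if and only if $T\gg(\eps/n)^{1/2}$;
\item[\rm(ii)] the frequency is estimable if and only if $T\gg(\eps/n^2)^{1/3}$;
\item[\rm(iii)] if $T\gg(\eps/n)^{1/2}$ and $T=O((\eps/n^2)^{1/3})$, an error $O_P(\eps/(nT))$ for $\vt$ is attainable uniformly on $\Theta_n(T)$, and an error $o_P(\eps/(nT))$ is not.
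\end{enumerate}
\end{cor}
\pf The positive assertions follow from Theorem \ref{up}. For the others, take $\alpha$ in the interior of $\mathcal A$ and $\vt\sim3T/2$ with $\sin(2\pi h/\vt)=1$. Define $\theta'$ by (\ref{twin}) with $\omega'=\omega+2\pi nm$, $m\ge1$. Then
$$
1/\vt'-1/\vt=nm,\qquad \alpha_1'-i\alpha_2'=(\alpha_1-i\alpha_2)(1+nm\vt)(1+O(h)).
$$
So there is $\eta>0$ such that $nmT\le2\eta$ implies, for large $n$, that $\theta'\in\Theta_n(T)$ and $\vt-\vt'\asymp nmT^2$. Take $m=\lceil\eta/(nT)\rceil$ for (i), $m=1$ for (ii), and $m=\lceil\eps_*/(n^2T^3)\rceil$ for (iii). In (i) and (ii), pass to a subsequence on which the ratio of $T$ to the threshold is bounded. In each case $nmT^2=O(\eps_*/(nT))$. An estimator with the stated accuracy would give a consistent test between $\theta$ and $\theta'$, contrary to Theorem \ref{low}.\done

\begin{rem}\rm
Some scale $T\ll1/n$ is estimable in (N) if and only if $n\eps\to0$. The information comes from recovery. The compartment $Y$ oscillates like $u$, while $Z$ oscillates like $\gamma\int u=\gamma\tau v$. Comparing the two gives $\tau$.
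\end{rem}

\section{Thresholds in the SIR model for population proportions}
\subsection{Jumps of finite activity}

In (P), noise reaches $W$ only through the coefficient $\partial_zb^w=-(2\gamma+\kappa\beta)$, which oscillates within each step. The covariance of the two components of $r_k$ is approximately $m_k(\theta)$. It depends on $\tau$ but not on $\eps$, and Step 3 of the algorithm uses this.

\begin{cor}
In {\rm(P)} with finite $\Pi$, Corollary \ref{corN} holds with $\eps\wedge n^{-3/2}$ in place of $\eps$. In particular, if $\eps\ge n^{-3/2}$, the period is estimable if and only if $T\gg n^{-5/4}$, and the frequency is estimable if and only if $T\gg n^{-7/6}$.
\end{cor}
The proof is that of Corollary \ref{corN}. This case covers the compound Poisson jumps simulated in \cite{ES}.

\subsection{Jumps of infinite activity}

A jump changes the slope of $W$. The ratio $r_k^w/r_k^z$ therefore tells when the jump occurred, on a clock that runs at speed $2\gamma+\kappa\beta$. Jump times are uniform, so the readings of this clock have a density which oscillates with period $\vt$.

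Let $\kappa_k^*=(\kappa_k+\kappa_{k+1})/2$ and $\chi(s)=(s-1)_+\wedge1$. With $\tilde\theta$ from Step 1, put
$$
t_k^*=t_k+\frac{h\tilde r_k^w/\tilde r_k^z+\kappa_k^*\tilde u(t_k)}{2\gamma+\tilde\alpha_0\kappa_k^*},\qquad
\chi_k=\chi(n^a\sqrt h|\tilde r_k^z|),\qquad
I_n(\omega')=\frac{\sum_{k\le n}\chi_ke^{-i\omega't_k^*}}{\sum_{k\le n}\chi_k}.
$$
Let $J_1$ be the Bessel function of order one, and define
$$
\ell(t)=\frac{\kappa(\bar S_t)}{2\gamma+\alpha_0\kappa(\bar S_t)},\qquad
c_0=\frac12\min_{\alpha\in\mathcal A}\int_0^1J_1\Big(\ell(t)\sqrt{\alpha_1^2+\alpha_2^2}\Big)dt .
$$
The argument of $J_1$ lies in $(0,1)$, so $c_0>0$. Let $\check\omega$ be the point of smallest modulus in $\tilde\lambda+2\pi n\mathbb Z$ at which $|I_n|>c_0$, and put $\check\vt=2\pi/|\check\omega|$. Theorems \ref{up}--\ref{jump} and the twins used for Corollary \ref{corN} give the following.

\begin{cor}
In {\rm(P)}, assume (\ref{act}). The frequency is estimable if $T\gg(\eps/n^2)^{1/3}$, or if $T\ge n^{\eta-3/2}$ for some $\eta>0$. It is not estimable if $T=O((\eps/n^2)^{1/3}\wedge n^{-3/2})$. The same holds for the period, with $(\eps/n)^{1/2}$ in place of $(\eps/n^2)^{1/3}$.
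\end{cor}

\section{Proofs of main results}

We take $n$ large. Constants, denoted by $C$ or implied by $O$ and $\asymp$, do not depend on $n,k,\bx$ or the parameters.

We first localize. Choose a bounded open set $\mathcal O$ containing all the paths $\bar S$, $\alpha\in\mathcal A$, on which $x,y,z$, and in (P) also $\kappa$, are bounded below by a positive constant. Outside a neighbourhood of its closure, modify the coefficients so that $f,g\in C_c^\infty$, $\rho\in C_b^\infty$ and $\inf\rho>0$. Integration by parts gives $\int_0^t\dot u\,g(\bar S)ds=O(h)$. By Gronwall's inequality, the modified solution satisfies
\begin{equation}\label{lln}
\sup_{t\le1}|S_t-\bar S_t|=O_P(h+\eps).
\end{equation}
It therefore stays in $\mathcal O$ and equals the original solution with probability tending to one. We work with the modified equation. In martingale arguments, the $k$-th term is understood to carry the indicator of $\{S_{t_{k-1}}\in\mathcal O\}$.

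On the $k$-th step, let $\bx_t$ be the noiseless solution started from $S_{t_{k-1}}$. Put $\zeta_t=S_t-\bx_t$ and $\varrho_k=\sup_{t\in[t_{k-1},t_k]}|\int_{t_{k-1}}^t\rho(S_{s-})dL_s|$. Gronwall's inequality gives $|\zeta_t|\le C\eps\varrho_k$, and hence
\begin{equation}\label{zeta}
\zeta_t=\eps\int_{t_{k-1}}^t\rho(S_{s-})VdL_s+O(\eps h\varrho_k),\qquad |\Gamma\zeta_t|\le C\eps\varrho_k .
\end{equation}
Moreover $\sum_k\varrho_k^2=O_P(1)$, by Doob's inequality after discarding the jumps that exceed a large constant.

\subsection{Proof of Theorem \ref{up}}

Write $\|A_k\|_n^2=n_0^{-1}\sum_{1\le k\le n_0}|A_k|^2$.

\begin{lem}\label{trig}
Let $\lambda,\lambda'\in[\delta n,(\pi-\delta)n]$, $A\in\mathbb R$ and $c,c'\in\mathbb C$. Put $\nu=\lambda'-\lambda$, $F(t)=c'e^{i\lambda't}-ce^{i\lambda t}$ and $\mathcal E=|c'-c|+|c|(|\nu|\wedge1)$. Then
$$
|A|+\mathcal E\asymp|A|+\max_{0\le k\le n}|F(t_k)|\asymp\|A+\re\Delta_kF\|_n .
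$$
\end{lem}
\pf Since $|F|\le2\mathcal E$ on $[0,1]$, it suffices to bound the last quantity below by a multiple of the first. Write $\Delta_kF=e^{i\lambda't_k}p(t_k)$, where
$$
p(t)=c_1'-c_1e^{-i\nu t},\qquad c_1=c(1-e^{-i\lambda h}),\qquad c_1'=c'(1-e^{-i\lambda'h}).
$$
We have $|c_1'-c_1|+|c_1|(|\nu|\wedge1)\asymp\mathcal E$. Let $M$ be the average of $e^{-i\nu t_k}$ over $1\le k\le n_0$. Then $|1-M|\le2(|\nu|\wedge1)$. Since $|\nu h|\le\pi$ and $|M|=|\sin(n_0\nu h/2)|/|n_0\sin(\nu h/2)|$, we also have $1-|M|^2\ge(|\nu|\wedge1)^2/C$. Thus
$$
\|p(t_k)\|_n^2=|c_1'-c_1M|^2+|c_1|^2(1-|M|^2)\ge\mathcal E^2/C .
$$
Next, $\sum_{k\le n_0}\Delta_kF=O(\mathcal E)$ and $\sum_{k\le n_0}(\Delta_kF)^2=O(\mathcal E^2)$. The first sum telescopes. For the second, use Abel summation if $|\nu|\le1$, since then $|p|+|\dot p|\le C\mathcal E$. If $|\nu|>1$, then $|c|+|c'|\le2\mathcal E$, and the sum splits into geometric sums whose ratios are bounded away from $1$. Consequently
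$$
\|A+\re\Delta_kF\|_n^2=A^2+\tfrac12\|p(t_k)\|_n^2+O\big(h(|A|\mathcal E+\mathcal E^2)\big),
$$
which proves the lemma.\done

For $\theta,\theta'\in\Theta_n$, define
$$
d_1=h|\alpha_0'-\alpha_0|+\max_{0\le k\le n}|\xi'(t_k)-\xi(t_k)|,\qquad d_2=|c||\tau'-\tau|,\qquad d=d_1+d_2,
$$
$$
A_k=h(\alpha_0'-\alpha_0)+\Delta_k(u'-u),\qquad D_k(\bx)=\varphi_k(\bx,\theta')-\varphi_k(\bx,\theta).
$$
The remainder in the next lemma is small relative to $d$ at all frequencies. This is why no relation between $\eps$ and $n$ is needed.

\begin{lem}\label{flow}
$D_k(\bx)=A_k\,g(\bx)+(\tau'-\tau)\Delta_kv\;q(\bx)+O(hd)$.
\end{lem}
\pf Let $\mathcal G_s$ be the flow of $g$. Introduce the intermediate parameter $(\alpha_0,c,\omega'')$ with $\omega''=\omega'-\nu$ and $\nu=\lambda'-\lambda$. Then $\omega''\equiv\omega$ modulo $2\pi n$, so $|\omega''|\ge\delta n$ and $\xi''(t_k)=\xi(t_k)$. Lemma \ref{trig} gives $|c\nu|h\le Cd_1$. Hence $|\xi'-\xi''|\le Cd_1$ on all of $[0,1]$, and $|c||\tau'-\tau''|\le Chd_1$.

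\emph{From $\theta''$ to $\theta'$.} For either parameter, let $s(t)=\int_{t_{k-1}}^t\beta$, which is $O(h)$ on the step. Write $\bx_t=\mathcal G_{s(t)}(\by_t)$. Then $\dot\by=D\mathcal G_{s(t)}(\by)^{-1}f(\mathcal G_{s(t)}\by)$. As $|s'-s''|\le Cd_1$, Gronwall's inequality gives $|\by'-\by''|\le Chd_1$. Since $s'(t_k)-s''(t_k)=A_k$, the endpoints differ by $A_kg(\bx)+O(hd_1)$.

\emph{From $\theta$ to $\theta''$.} Assume $\omega''\ne\omega$ and put $\bar\tau=|\tau|\vee|\tau''|$. We use second-order averaging (cf.\ \cite{SVM}). Write now $\bx_t=\mathcal G_{u(t)}(\by_t)$. The initial value $\by_*=\by_{t_{k-1}}$ is the same for both parameters. We have $\dot\by=F(\omega t,\by)$, where, with $s=\re(ce^{i\phi})$,
$$
F(\phi,\by)=D\mathcal G_s(\by)^{-1}(f+\alpha_0g)(\mathcal G_s\by)=(f+\alpha_0g)(\by)+s\,q(\by)+O(|c|^2).
$$
Let $\bar F$ be the mean of $F$ in $\phi$, and $\Phi$ its flow over time $h$. Define periodic functions $R_1,R_2$ of mean zero by
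$$
\partial_\phi R_1=F-\bar F,\qquad \partial_\phi R_2=D\bar F\,R_1-DR_1\,\bar F .
$$
They and their derivatives are $O(|c|)$, and $R_1=\im(ce^{i\phi})q+O(|c|^2)$. The derivative of $\check\by=\by-\tau R_1(\omega t,\by)-\tau^2R_2(\omega t,\by)$ equals
$$
\bar F(\by)-\tau D\bar F\,R_1-\tau DR_1(F-\bar F)-\tau^2DR_2\,F=\bar F(\check\by)+O(|c|\bar\tau^2),
$$
because $|c|\le C\bar\tau$. It follows that
$$
\by_{t_k}=\Phi(\by_*)+\tau\big\{R_1(\omega t_k,\Phi(\by_*))-D\Phi(\by_*)R_1(\omega t_{k-1},\by_*)\big\}+O(|c|\bar\tau^2).
$$
The same formula holds for $\omega''$, with the same $\Phi$ and the same expression in braces. That expression equals $\Delta_kv\,q(\bx)+O(h|c|)$.

Finally, $\bar\tau^2\le Ch|\tau''-\tau|$. This is clear if $|\tau''-\tau|\ge\bar\tau/2$. Otherwise $|\tau\tau''|\ge\bar\tau^2/2$, and so $|\tau''-\tau|=|\omega''-\omega||\tau\tau''|\ge\pi n\bar\tau^2$. Subtract the two formulas and apply $\mathcal G_{u(t_k)}$, whose derivative is $I+O(h)$. The endpoints differ by $(\tau''-\tau)\{\Delta_kv\,q(\bx)+O(h|c|)\}$. Adding the two comparisons completes the proof.\done

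In (P), for $\bx\in\mathcal O$, Lemma \ref{flow} and (\ref{alg}) give
\begin{equation}\label{Dw}
D_k^w(\bx)=xy\Big[h(\alpha_0'-\alpha_0)+\re\Delta_k\big(\xi'-(1+2i\gamma(\tau'-\tau))\xi\big)\Big]+O(hd).
\end{equation}

\begin{lem}\label{pilot}
Let $\theta$ be the true parameter and $\theta'=\tilde\theta$. Then
$$
d+\max_{k\le n}\sup_{\bx\in\mathcal O}|\Gamma D_k(\bx)|=O_P(\eps\sqrt h).
$$
In {\rm(P)} we also have $d_1=O_P(h^{3/2})$. If $d_1=o_P(\vt)$, then $\tilde c/c\xrightarrow{P}1$ and $\tilde\lambda-\lambda=O_P(d_1/\vt)$.
\end{lem}
\pf By (\ref{zeta}), $\Psi(\theta)=O_P(\eps^2)$, so $\Psi(\tilde\theta)=O_P(\eps^2)$. The triangle inequality yields $\|\Gamma D_k(S_{t_{k-1}})\|_n=O_P(\eps\sqrt h)$. By (\ref{alg}), $g$ and $q$ are uniformly linearly independent on $\mathcal O$. Lemma \ref{trig} gives $\|A_k\|_n\asymp d_1$ and $\|\Delta_kv\|_n\asymp|c|$. Thus Lemma \ref{flow} implies $d=O_P(\eps\sqrt h)$, and then $\sup|D_k|\le Cd$.

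In (P), the bracket in (\ref{Dw}) has norm $\|\cdot\|_n$ of order $O_P(\eps h^{3/2})$. By Lemma \ref{trig}, so does its maximum over all $k\le n$. This proves the bound for $\Gamma D_k$. It also gives $\max|A_k|\le O_P(\eps h^{3/2})+Cd_2$, and $d_2\le Ch^2$ always. The last assertion follows from $\mathcal E\le Cd_1$.\done

Fix a step and condition on $S_{t_{k-1}}=\bx\in\mathcal O$. For $s\in[0,1]$ put $\bar L_s=(L_{t_{k-1}+hs}-L_{t_{k-1}})/\sqrt h$, and define $\bar B$ likewise. In (N) let $G_k=\bar B_1$. In (P) let
$$
G_k=\Big(\bar B_1,\int_0^1K\,d\bar B\Big)^\top,\qquad K(s)=-\int_s^1\big(2\gamma+\kappa(\bx)\beta(t_{k-1}+hs')\big)ds' .
$$
The covariance $\Sigma_k$ of $G_k$ and its inverse are bounded, since $K$ is bounded and $\dot K\ge2\gamma$. Integration by parts gives $E[G_k^zG_k^w]=\int_0^1K=m_k(\theta)$.

Write $G_k=\Sigma_k^{1/2}\mathsf G$. The components of $\mathsf G$ are Wiener integrals of bounded orthonormal functions $e_j$. We regard functionals of $\bar L$ as functions of $\mathsf G$ and an independent remainder, and let $\partial$ denote the derivative in $\mathsf G$. Thus $\partial_j$ is the derivative along the shift of $\bar B$ by $\int_0^\cdot e_j$. Below, $\|\cdot\|_p$ is the conditional $L^p$ norm.

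\begin{lem}\label{step}
If the jumps of $L$ are bounded by $1$, then $r_k=r_k(\theta)$ satisfies
$$\|\partial r_k-\partial G_k\|_2+\|\partial^2r_k\|_2\le C\sqrt h .$$
The same holds along any other bounded deterministic directions. If $L$ has no jumps, then also $\|r_k-G_k\|_2\le C\sqrt h$ and $\|r_k\|_8\le C$.
\end{lem}
\pf Put $\eta=\eps\sqrt h\rho(\bx)$, $t=t_{k-1}+hs$ and $U_s=\Gamma\zeta_t/\eta$. Then $U_1=r_k$ and $dU=\mathsf a(s,U)ds+\varsigma(s,U_-)d\bar L$, where
$$
\mathsf a=\frac h\eta\Gamma\big[b(t,\bx_t+\eta\Gamma^{-1}U)-b(t,\bx_t)\big],\qquad
\varsigma=\frac{\rho(\bx_t+\eta\Gamma^{-1}U)}{\rho(\bx)}V .
$$
Let $\mathsf A(s)=0$ in (N). In (P), let its only non-zero entry be $\mathsf A^{wz}=\partial_zb^w(t,\bx)$. The solution of $dU^0=\mathsf AU^0ds+Vd\bar B$, $U^0_0=0$, satisfies $U_1^0=G_k$. Since $h\Gamma$ and $\Gamma^{-1}$ are bounded, so are $D\mathsf a$ and $\varsigma$, and
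$$
|D\mathsf a-\mathsf A|+|\varsigma-V|\le C\sqrt h(1+|U|),\qquad |D^2\mathsf a|+|D\varsigma|+|D^2\varsigma|\le C\sqrt h .
$$
No time derivative of $\beta$ enters these bounds.

The process $\bar L$ has bounded variance and drift $O(\sqrt h)$, so $\|U_s\|_2\le C$. A shift of $\bar B$ adds a drift depending smoothly on a parameter, and the derivatives of $U$ solve the differentiated equations (cf.\ \cite[Chapter V]{Pro}). In a direction $e$,
$$
d\,\partial U=(D\mathsf a\,\partial U+\varsigma e)ds+D\varsigma\,\partial U_-\,d\bar L .
$$
The jumps of $\sqrt h\bar L$ are bounded, so $\|\partial U_s\|_4\le C$. Also, $\partial U^0$ is deterministic and bounded. The difference $\partial U-\partial U^0$ solves a linear equation with bounded coefficients and forcing
$$
\big[(D\mathsf a-\mathsf A)\partial U^0+(\varsigma-V)e\big]ds+D\varsigma\,\partial U_-\,d\bar L .
$$
The forcing for $\partial^2U$ consists of terms $D^2\mathsf a(\partial U,\partial U)ds$, $(D\varsigma\,\partial U)e\,ds$ and $D^2\varsigma(\partial U_-,\partial U_-)d\bar L$. All these integrate to $O(\sqrt h)$ in $L^2$, and Gronwall's inequality gives the first claim. Without jumps, all moments of $U$ are bounded. Since $|\mathsf a-\mathsf AU|\le C\sqrt h(1+|U|^2)$, the same argument applies to $U-U^0$.\done

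\noindent{\bf Proof of Theorem \ref{up}.}\ \ Since $n\vt\le C$, the hypothesis of (ii) implies that of (i), which implies $\eps_*=o(\vt)$. By Lemma \ref{pilot}, $d_1=O_P(\eps_*)$. Therefore $\tilde c/c\to1$ and $\tilde\lambda-\lambda=O_P(\eps_*/\vt)=o_P(1)$.

\emph{Step 2 of the algorithm.} As $g^z=0$, Lemmas \ref{flow} and \ref{pilot} give, uniformly in $k$,
$$
\tilde r_k^z=r_k^z+(\tau-\tilde\tau)p_k+O_P(h).
$$
Put $\bar p=|\tilde c|/(\eps\sqrt h)$. Then $|p_k|\le C\bar p$, and a geometric sum shows that $\sum_{k>n_0}p_k^2\ge n\bar p^2/C$. The weights $p_k/\bar p$, $k>n_0$, are bounded and predictable. So (\ref{zeta}) gives $\sum_{k>n_0}p_kr_k^z/\bar p=O_P(\sqrt n)$. Hence
$$
\hat\tau_1-\tau=O_P\big(1/(\sqrt n\,\bar p)\big)=O_P\big(\eps/(n\vt)\big),\qquad \max_k|\hat r_k-r_k^z|=O_P(\sqrt h).
$$

\emph{Step 3.} Suppose $\eps_*<\eps$, so that $\Pi$ is finite. Condition on the jumps of $L$. By Lemma \ref{pilot}, $\max_k|\tilde r_k-r_k|=O_P(1)$. By the eighth moment bound in Lemma \ref{step}, the maximum of $|r_k|$ over steps without jumps is $o_P(n^{1/4})$. On the finitely many other steps, (\ref{zeta}) shows that $\sqrt h|r_k^z|$ is bounded away from zero in probability. Thus, with probability tending to one, $\mathcal K$ is the set of steps $k>n_0$ without jumps. We replace it by this set.

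Let $E_k=\tilde r_k^w-r_k^w$. For $k>n_0$ these variables are predictable, with a common $O_P(1)$ bound that is known at time $t_{n_0}$. We have
\begin{align*}
\hat r_k\tilde r_k^w-m_k(\tilde\theta)={}&(\tau-\tilde\tau)p_k^*+O(nd_1)+\big[G_k^z(G_k^w+E_k)-m_k(\theta)\big]\\
&+G_k^z(r_k^w-G_k^w)+(\hat r_k-G_k^z)\tilde r_k^w .
\end{align*}
Multiply by the bounded predictable weights $p_k^*/(n^2|\tilde c|)$ and sum over $\mathcal K$. Each of the last four terms contributes $O_P(\sqrt n)$. For the first, use $d_1=O_P(h^{3/2})$. The second is a martingale difference. For the other two, use Lemma \ref{step} and the Cauchy--Schwarz inequality. Since $\sum_{\mathcal K}(p_k^*)^2\ge n^5|\tilde c|^2/C$, we get $\hat\tau-\tau=O_P(n^{-5/2}/\vt)$.

\emph{Step 4.} In all cases $\hat\tau-\tau=O_P(\eps_*/(n\vt))=o_P(|\tau|)$. The point $\omega^\circ=\omega+\tilde\lambda-\lambda$ lies in $\tilde\lambda+2\pi n\mathbb Z$. Thus
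$$
|\hat\omega-\omega|\le2|1/\hat\tau-\omega|+|\omega^\circ-\omega|=O_P\big(\eps_*/(n\vt^3)\big)=o_P(|\omega|),
$$
which gives (i). Under (ii) this bound is $o_P(n)$. Then $\hat\omega=\omega^\circ$ with probability tending to one, and $\omega^\circ-\omega=o_P(1)$.\done

\subsection{Proof of Theorem \ref{low}}

Let $H$ be the Hellinger distance, $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, applied to laws of random variables. The next lemma follows the integration by parts method of \cite{Gob}, \cite{BC} and \cite{Cle}. We prove a version that needs only second moments, because higher moments of $\bar L$ are large when there are jumps.

\begin{lem}\label{hel}
Let $\mathsf G$ be standard Gaussian in $\mathbb R^m$. Let $F_0,F_1$ be $\mathbb R^m$-valued functions of $\mathsf G$ and an independent variable, with two Sobolev derivatives in $\mathsf G$. Then $H(F_0,F_1)\le C_m\eta$, where
$$
\eta=\|F_1-F_0\|_2+\sum_{j=0,1}\big(\|\partial F_j-I\|_2+\|\partial^2F_j\|_2\big).
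$$
\end{lem}
\pf Put $R=F_1-F_0$ and $F_s=F_0+sR$. Let $\psi\in[0,1]$ be a fixed smooth function of $|R|^2+|\partial F_0-I|^2+|\partial F_1-I|^2$, equal to $1$ below $1/16$ and to $0$ above $1/8$. Let $\mu_s$ be the image of $\psi^2P$ under $F_s$. Its squared Hellinger distance from the law of $F_s$ is at most $E(1-\psi^2)\le C\eta^2$.

On the support of the cutoff put $Q_s=(\partial F_s)^{-1}R$. For $\phi\in C_c^\infty$, Gaussian integration by parts gives
$$
\frac d{ds}\mu_s(\phi)=E[\phi(F_s)\psi\Upsilon_s],\qquad
\Upsilon_s=\psi(\mathsf G\cdot Q_s-\operatorname{div}Q_s)-2\,\partial\psi\cdot Q_s .
$$
We have $|\Upsilon_s|\le C(|\mathsf G||R|+|\partial R|+|\partial^2F_0|+|\partial^2F_1|)$. Another integration by parts gives $\|\mathsf G_jR\|_2\le\|R\|_2+2\|\partial_jR\|_2$. So $\|\Upsilon_s\|_2\le C\eta$.

After integration in $s$, the identity extends to bounded Borel $\phi$. For a Borel set $\mathcal B$, the Cauchy--Schwarz inequality then gives
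$$
\big(\sqrt{\mu_1(\mathcal B)}-\sqrt{\mu_0(\mathcal B)}\big)^2\le\frac14\int_0^1E[1_{\mathcal B}(F_s)\Upsilon_s^2]\,ds .
$$
Summing over a finite partition and taking the supremum over partitions yields $H(\mu_0,\mu_1)\le C\eta$.\done

\begin{lem}\label{ker}
Under the assumptions of Theorem \ref{low}, delete all jumps of $L$ if $\Pi$ is finite, and those larger than $1$ otherwise. Then, for $\bx\in\mathcal O$, the laws of $S_{t_k}$ given $S_{t_{k-1}}=\bx$ under $\theta$ and $\theta'$ are at Hellinger distance at most $C\sqrt h$.
\end{lem}
\pf For twins, $\vt'\asymp\vt$ and $d\le Cd_2\le C\eps_*h$, and the bracket in (\ref{Dw}) vanishes. Hence, in both models, $|\Gamma D_k(\bx)|\le Cd$. The vector $M=\Gamma D_k(\bx)/(\eps\sqrt h\rho(\bx))$ is therefore $O(\sqrt h)$. Drive both equations by the same noise. Let $r,r'$ be the residuals, each computed with its own parameter. We must bound $H(r,r'+M)$.

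\emph{Model (P) with finite $\Pi$.} Lemmas \ref{step} and \ref{hel} give $H(r,G_k)+H(r',G_k')\le C\sqrt h$. The two Gaussian laws are uniformly non-degenerate, so
$$H(G_k,G_k'+M)\le C(|M|+|\Sigma_k'-\Sigma_k|).$$
The entries of $\Sigma_k$ are polynomials, with bounded coefficients common to $\theta$ and $\theta'$, in $nu(t_k)$ and the following bounded quantities, where $u$ is evaluated at $t_{k-1}+hs$:
\begin{gather*}
n\int_0^1u\,ds=n^2\tau\Delta_kv,\qquad n\int_0^1su\,ds=n^2\tau v(t_k)+n^3\tau^2\Delta_ku,\\
n^2\int_0^1u^2ds=\tfrac12n^2|c|^2+\tfrac14n^3\tau\im\Delta_k(\xi^2).
\end{gather*}
Each changes by $O(n^2d)$ on passing to $\theta'$. Since $\eps_*\le n^{-3/2}$, this is $O(\sqrt h)$.

\emph{The other cases.} We claim that $\|r'-r\|_2\le C\sqrt h$. Put $Q_t=g(\bx+\zeta_t)-g(\bx)$. Since $\bx_t$ and $\bx_t'$ are within $O(h)$ of $\bx$,
$$
d(\zeta'-\zeta)=(\dot u'-\dot u)Q\,dt+O\big(|\zeta'-\zeta|+h|\zeta|+h|\zeta'|\big)dt+\eps\,O\big(h+|\zeta'_--\zeta_-|\big)VdL .
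$$
Both $\zeta_t$ and $\zeta_t'$ are $O(\eps\sqrt h)$ in $L^2$. By It\^o's formula, $Q$ has drift $O(|\zeta|+\eps)$ and a martingale part with variance rate $O(\eps^2)$. As $|u'-u|\le C\vt$, integration by parts gives
$$\Big\|\int_{t_{k-1}}^t(\dot u'-\dot u)Q\,ds\Big\|_2\le C\vt\eps\sqrt h .$$
By Gronwall's inequality, $\|\zeta_t'-\zeta_t\|_2\le C\eps h^{3/2}$. This proves the claim in (N). In (P) the $w$-equation has no noise term. Substituting the last bound into it gives $\|(\zeta'_t-\zeta_t)^w\|_2\le C\eps\sqrt h(\vt+h^2)$. So $\|r'-r\|_2\le C(n\vt+h)\le C\sqrt h$.

In (N) we have $G_k'=G_k$, and in (P) we have $|K'-K|\le Cn\vt\le C\sqrt h$. Lemma \ref{step} thus shows that $\partial r$ and $\partial r'$ are within $C\sqrt h$ of $\Sigma_k^{1/2}$ in $L^2$, and that the second derivatives are $O(\sqrt h)$. Apply Lemma \ref{hel} to $\Sigma_k^{-1/2}r$ and $\Sigma_k^{-1/2}(r'+M)$.\done

\noindent{\bf Proof of Theorem \ref{low}.}\ \ Let $P^0_\theta,P^0_{\theta'}$ be the laws after the deletion in Lemma \ref{ker}. With a fixed probability $p_0>0$ there is nothing to delete. Hence $P_\theta\ge p_0P_\theta^0$ and $P_{\theta'}\ge p_0P_{\theta'}^0$.

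Let $Q$ be the law of the chain which uses the transitions of $P_{\theta'}^0$ from states in $\mathcal O$, and those of $P^0_\theta$ elsewhere. By (\ref{lln}), $\|Q-P^0_{\theta'}\|_{TV}\to0$. By Lemma \ref{ker} and backward integration, the Hellinger affinity of $Q$ and $P_\theta^0$ is at least $(1-Ch)^n$. One minus the total variation is at least half the squared affinity. Therefore
$$
1-\|P_\theta-P_{\theta'}\|_{TV}\ge\tfrac12p_0(1-Ch)^{2n}-o(1),
$$
and the right side has a positive limit.\done

\subsection{Proof of Theorem \ref{jump}}

By Lemma \ref{pilot}, $d_1=O_P(h^{3/2})=o_P(\vt)$, so $\tilde\lambda-\lambda=o_P(1)$. Also $\max_k|\tilde r_k-r_k|=O_P(1)$. Call a jump of $L$ \emph{large} if its modulus exceeds $n^{-2a}$. Since $\Pi(|j|>s)\le Cs^{-2}$ for $s\le1$, there are $O_P(n^{4a})$ large jumps. With probability tending to one, they lie in distinct steps.

\begin{lem}\label{clock}
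With probability tending to one, $\chi_k=0$ on all steps without a large jump. Uniformly over the steps $k$ containing a large jump, of size $j_k$ at time $s_k$,
$$
\chi_k=\chi(n^a|j_k|)+O_P(n^{3a-1/2}),\qquad t_k^*=s_k+\ell(s_k)u(s_k)+o_P(\vt).
$$
\end{lem}
\pf Condition on the large jumps. The rest of $L$ is independent of them and has drift $O(n^{2a})$. Define $\varrho_k^\circ$ as $\varrho_k$, with this process in place of $L$. The inequalities of Doob and Kunita \cite[Theorem 4.4.23]{App} give
$$
E(\varrho_k^\circ)^2\le Ch,\qquad E(\varrho_k^\circ)^6\le C\Big(h^3+h\int_{|j|\le n^{-2a}}j^6\,\Pi(dj)\Big)\le C(h^3+hn^{-8a}).
$$
The second bound implies $\max_k\varrho_k^\circ=o_P(n^{-a})$. With (\ref{zeta}), this proves the first assertion.

The first bound shows that the maximum of $\varrho_k^\circ$ over steps with a large jump is $O_P(\eta)$, where $\eta=n^{2a-1/2}$. On these steps, since $\max|j_k|=O_P(1)$, (\ref{zeta}) gives
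$$
\zeta_t=\eps\rho_kj_k1_{\{t\ge s_k\}}V+O_P(\eps\eta).
$$
Thus $\sqrt h\,\tilde r_k^z=j_k+O_P(\eta)$, which gives the formula for $\chi_k$.

Now $\dot\zeta^w=b^w(t,\bx_t+\zeta_t)-b^w(t,\bx_t)$. The function $b^w$ is quadratic in $z$, so its increment in $z$ is given exactly by the derivative at the midpoint. Consequently
\begin{align*}
\zeta_{t_k}^w&=-\zeta_{t_k}^z\int_{s_k}^{t_k}(2\gamma+\kappa_k^*\beta)dt+O_P(\eps h\eta)\\
&=-\zeta_{t_k}^z\big[(2\gamma+\alpha_0\kappa_k^*)(t_k-s_k)+\kappa_k^*(u(t_k)-u(s_k))\big]+O_P(\eps h\eta).
\end{align*}
Divide by $\zeta^z_{t_k}$ and use $|j_k|>n^{-2a}$. The error in $\zeta^w_{t_k}/\zeta^z_{t_k}=hr_k^w/r_k^z$ is $O_P(n^{4a-3/2})$. Replacing $r_k,\alpha_0,u(t_k)$ by their estimates adds $O_P(n^{2a-3/2})$. Both errors are $o_P(\vt)$. Finally, $\kappa_k^*/(2\gamma+\alpha_0\kappa_k^*)=\ell(s_k)+o_P(1)$ by (\ref{lln}), and $|u|\le C\vt$.\done

\noindent{\bf Proof of Theorem \ref{jump}.}\ \ Let $\Omega=\{\omega'\in\omega+2\pi n\mathbb Z:|\omega'|\le|\omega|+1\}$, a set of $O(\sqrt n)$ points, and put
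$$
I(\omega')=\int_0^1\exp\{-i\omega'(t+\ell(t)u(t))\}\,dt .
$$
By (\ref{act}), the sum of $\chi(n^a|j|)$ over the large jumps, divided by $\log n$, tends to infinity in probability. Given their sizes, the times of these jumps are independent and uniform. By Lemma \ref{clock}, the total error in the weights is $O_P(n^{7a-1/2})=o_P(1)$. The phase errors are also $o_P(1)$, since $|\omega'|\le C/\vt$. Hoeffding's inequality and a union bound give
\begin{equation}\label{per}
\max_{\omega'\in\Omega}|I_n(\omega'+\tilde\lambda-\lambda)-I(\omega')|\xrightarrow{P}0 .
\end{equation}
By the Jacobi--Anger expansion,
$$
I(\omega')=\sum_{l\in\mathbb Z}\Big(\frac{ic}{|c|}\Big)^l\int_0^1J_l\big(-\omega'|c|\ell(t)\big)e^{i(l\omega-\omega')t}dt .
$$
As $|\omega'c|\le C$, the coefficients and their $t$-derivatives are uniformly summable in $l$.

Unless $l=1$ and $\omega'=\omega$, we have $|l\omega-\omega'|\ge\delta n-1$. For $l=0,-1$ this follows from (H3), for $l=1$ from the spacing of $\Omega$, and for $|l|\ge2$ from $|\omega'|\le|\omega|+1$. Integration by parts gives $I(\omega')=O(h)$ for $\omega'\ne\omega$, and $|I(\omega)|\ge2c_0-O(h)$.

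With probability tending to one, every point of $\tilde\lambda+2\pi n\mathbb Z$ of modulus at most $|\omega+\tilde\lambda-\lambda|$ appears in (\ref{per}). Hence $\check\omega=\omega+\tilde\lambda-\lambda$ with probability tending to one. The proof is complete.\done

\section{Conclusion}

Equally spaced SIR data can determine a transmission period far shorter than the sampling step. How much shorter depends on the size of the noise, on its degeneracy and on its small jumps, although the least-squares rate of \cite{ES} for a fixed period is $\eps$ in all these cases.

Several questions remain. We have not treated resonant periods, the constants at the thresholds, or zeros of $\kappa$ along the limiting path. For (P) with infinite activity, we have found the exponent $3/2$ but not the factor $n^{o(1)}$, and our bounds need not match when (\ref{act}) fails. The results are asymptotic and have not been tested by simulation. Step 1 of the algorithm is a global minimization, and we make no claim about its cost.

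\end{document}
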